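\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\VaR}{VaR}
\DeclareMathOperator{\ES}{ES}
\DeclareMathOperator{\HM}{HM}
\DeclareMathOperator{\EVaR}{EVaR}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\PC}{\mathcal P}
\newcommand{\DC}{\mathcal D}
\newcommand{\FC}{\mathcal F}
\numberwithin{equation}{section}

\begin{document}
\title{Incentives and backtesting:\\ Which risk measures make accurate forecasts the cheapest?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bank whose capital requirement is its own risk forecast has reason to look for the lowest forecasts that pass the backtest. We determine when some backtest, traditional, comparative or of any other kind, makes the true conditional risk the solution of this problem. Losses are bounded, the risk measure is law-invariant and monetary, the bank minimizes average capital and may have private information, and truthful banks must pass with high probability. Capital savings can be prevented if and only if the risk measure is continuous, concave in the loss distribution, and unchanged by mixing distributions that lead to the same report. Inaccuracy can be made costly if and only if, in addition, concavity is strict between distributions of different risk. Hence, whatever else is reported, no backtest prevents savings under Value-at-Risk or under an expectile other than the mean, and none makes all inaccuracy costly under expected shortfall. We then find the risk measures for which accuracy can be induced. If one number is reported, they are the entropic risk measures with positive parameter. Among coherent risk measures reported with one auxiliary number that is continuous under mixing of positive densities, they are exactly the higher moment risk measures and entropic Value-at-Risk. No distortion risk measure qualifies with finitely many such numbers.

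\medskip\noindent{\bf Keywords}: backtesting, incentives, elicitability, Value-at-Risk, expected shortfall, expectiles, higher moment risk measures
\end{abstract}

\section{Introduction}

Under the internal models approach, the capital held against a trading book is computed from the bank's own forecasts of a risk measure. The regulator does not know the conditional loss distribution and disciplines these forecasts by backtesting. Nolde and Ziegel (2017) distinguish traditional backtests, which check calibration, from the comparative backtests of Fissler, Ziegel and Gneiting (2016), which score the bank against a standard model and rely on elicitability. They observe that a traditional backtest may lead a bank to minimize capital subject to passing, and they recommend a second, comparative stage in order to create an incentive for accuracy.

We ask when such an incentive can exist. We admit every test based on reports and losses that truthful banks pass, and we let the bank choose its reports freely. A report is called \emph{manipulation-proof} if some test keeps the bank from holding less capital, on average, than truthful reporting requires. It is \emph{accuracy-inducing} if, under some test, an inaccurate bank must either fail or hold more capital than a truthful one.

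For bounded losses and law-invariant monetary risk measures, Theorem~\ref{th:main} gives necessary and sufficient conditions for both properties. When they hold, a one-sided calibration test suffices. When they fail, no comparative stage or other refinement helps. Some consequences are listed below.

\begin{center}
\begin{tabular}{llcc}\hline
Capital based on & Also reported & Manipulation-proof & Accuracy-inducing\\\hline
VaR; expectile, $\tau\ne1/2$ & anything & no & no\\
ES & nothing & no & no\\
ES & VaR and anything else & yes & no\\
entropic, $\theta>0$ & nothing & yes & yes\\
HM; EVaR & one suitable number & yes & yes\\\hline
\end{tabular}
\end{center}

Our main classification, Theorem~\ref{th:two}, shows that the last row is exhaustive among coherent risk measures reported with one auxiliary number. The only assumption on that number is a weak form of continuity, which Value-at-Risk satisfies. The proof applies the Borsuk--Ulam theorem to the report and obtains a differential equation for the supporting functions of the risk measure.

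Strategic reporting under the Basel rules was studied by Lucas (2001) and Cuoco and Liu (2006) for particular penalty schemes. The link between concavity and the gain from withholding information comes from Bayesian persuasion (Kamenica and Gentzkow, 2011). Guo and Shmaya (2021) and Jain and Perchet (2024) connect persuasion to the calibration of probability forecasts. Concavity of risk measures in the distribution is examined by Acciaio and Svindland (2013), and Blier-Wong, Lauzier and Van Oosten (2026) propose a related axiom. Feldman, Giesecke and Weber (2026) show that quasi-convexity governs the different problem of conformal risk control.

That a risk measure given by a minimal expected loss, a Bayes risk, admits one-sided backtests is the idea behind Acerbi and Sz\'ekely (2017), Wang, Wang and Ziegel (2022) and Oestmann and Dickhaus (2026). Frongillo and Kash (2021) study the elicitation of Bayes risks. The closest classification is that of Embrechts, Mao, Wang and Wang (2021). Under continuity conditions, and for Bayes risks with a translation-equivariant scalar minimizer, they show that the coherent ones are mixtures of the mean and expected shortfall, and that the elicitable ones are entropic. Proposition~\ref{pr:one} is a version of their second result under our hypotheses. In Theorem~\ref{th:two}, neither a Bayes representation nor equivariance is assumed. Two further families appear, and they are the ones that induce accuracy.

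Positive values denote losses. We write $\VaR_\alpha$ for the lower $\alpha$-quantile and $\ES_\nu=(1-\nu)^{-1}\int_\nu^1\VaR_\alpha\,d\alpha$ for expected shortfall. The $\tau$-expectile is the solution $r$ of $\tau\E(X-r)_+=(1-\tau)\E(r-X)_+$. All three levels lie in $(0,1)$. The entropic risk measure is $\theta^{-1}\log\E e^{\theta X}$, read as $\E X$ for $\theta=0$. The higher moment risk measures (Krokhmal, 2007) and entropic Value-at-Risk (Ahmadi-Javid, 2012) are the coherent risk measures
\begin{align}
\HM_{p,c}(X)&=\min_{w\in\R}\big\{w+c\,\|(X-w)_+\|_p\big\},&& 1<p<\infty,\ c>1,\label{eq:HM}\\
\EVaR_c(X)&=\min_{s\ge0}\ s\big(\log\E e^{X/s}+c\big),&& c>0,\label{eq:EVaR}
\end{align}
where the objective in \eqref{eq:EVaR} equals $\operatorname{ess\,sup}X$ at $s=0$.

Section~\ref{sec:back} sets up the problem and gives the general characterization, examples and a finite sample bound. Section~\ref{sec:choice} classifies risk measures according to how many numbers are reported. Section~\ref{sec:disc} discusses the implications for regulation and the limits of the model. The longer proofs are in Appendices~A--C.

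\section{Backtesting a bank that minimizes capital}\label{sec:back}

\subsection{Preliminaries}

Let $\PC_B$ be the compact space of distributions on $[-B,B]$ with the weak topology, and let $\PC=\bigcup_{B>0}\PC_B$. Throughout, a \emph{risk measure} is a Borel map $\rho:\PC\to\R$ that is monotone in the stochastic order and satisfies $\rho(X+b)=\rho(X)+b$ and $\rho(0)=0$. Here $\rho(X)$ stands for $\rho$ at the law of $X$. In particular, $|\rho(X)-\rho(Y)|\le\|X-Y\|_\infty$. A risk measure is \emph{coherent} if it is also subadditive and positively homogeneous on the bounded random variables of an atomless space.

The bank is asked for a \emph{report} $\Theta=(\rho,a)$. The auxiliary statistic $a$ is a Borel map from $\PC$ to a standard Borel space. It may be absent, a vector, or the whole distribution. Only the first component determines capital.

A \emph{scenario} of length $n$ and bound $B$ consists of a filtration $\{\FC_t\}$, adapted losses $X_1,\dots,X_n$ in $[-B,B]$, and $\FC_{t-1}$-measurable forecasts $M_t=(R_t,A_t)$ of $\Theta$. The filtration is the bank's information, and no assumption is made on temporal dependence. Put $P_t=\mathcal L(X_t\mid\FC_{t-1})$. The scenario is \emph{truthful} if $M_t=\Theta(P_t)$ almost surely for all $t$. The capital saving and the forecast error are
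\[
D=\frac1n\sum_{t=1}^n\big(\rho(P_t)-R_t\big),\qquad
\Delta=\frac1n\sum_{t=1}^n\big|\rho(P_t)-R_t\big|.
\]
A \emph{backtest} is any measurable, possibly randomized, rule that declares ``pass'' or ``fail'' from $(M_t,X_t)_{t\le n}$. This covers calibration tests, comparisons with a standard model fitted to past losses, and their combinations.

\begin{definition}\label{def:main}
The report $\Theta$ is \emph{manipulation-proof} if, for all $B,\varepsilon>0$, there are a length $n$ and a backtest such that
\begin{itemize}
\item[(T1)] $\Prob(\text{pass})\ge1-\varepsilon$ in every truthful scenario;
\item[(T2)] $\Prob(\text{pass},\ D>\varepsilon)\le\varepsilon$ in every scenario.
\end{itemize}
It is \emph{accuracy-inducing} if, for all $B,\varepsilon>0$, there are $\delta>0$, a length $n$ and a backtest satisfying (T1) and
\begin{itemize}
\item[(T3)] $\Prob(\text{pass},\ D\ge-\delta,\ \Delta>\varepsilon)\le\varepsilon$ in every scenario.
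\end{itemize}
\end{definition}

Since $\Delta\ge D$, (T3) implies (T2). Condition (T3) says that a bank which passes at essentially the truthful cost, or less, is accurate on most days. Giving the regulator external data does not change the results, as long as scenarios in which these data are uninformative remain possible.

\subsection{Existence of backtests with the correct incentive}

\begin{theorem}\label{th:main}
The report $\Theta=(\rho,a)$ is manipulation-proof if and only if
\begin{itemize}
\item[{\rm(C1)}] $\rho$ is continuous on every $\PC_B$;
\item[{\rm(C2)}] $\rho$ is concave on $\PC$ with respect to mixtures;
\item[{\rm(C3)}] if $\Theta(Q^1)=\dots=\Theta(Q^J)$, then $\rho$ is constant on the mixtures of $Q^1,\dots,Q^J$.
\end{itemize}
It is accuracy-inducing if and only if, in addition,
\begin{itemize}
\item[{\rm(C4)}] $\rho(\frac12P+\frac12Q)>\frac12\rho(P)+\frac12\rho(Q)$ whenever $\rho(P)\ne\rho(Q)$.
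\end{itemize}
In both cases a one-sided calibration test works for all sufficiently large $n$, with $\delta$ independent of $n$.
\end{theorem}

Only (C3) involves the auxiliary statistic. A failure of the other conditions cannot be repaired by asking the bank for more information.

We call a function $f$ a \emph{majorant} on a class of distributions if $\int f\,dP\ge\rho(P)$ for all $P$ in the class. A majorant on $\PC_B$ satisfies $f(x)\ge x$ on $[-B,B]$.

\begin{lemma}\label{le:maj}
Assume {\rm(C1)--(C3)} and let $B,\gamma>0$. There are continuous majorants $f_1,\dots,f_N$ on $\PC_B$ and a Borel map $i$ from the report space to $\{1,\dots,N\}$ such that
\[
\int f_{i(\Theta(Q))}\,dQ\le\rho(Q)+\gamma\qquad\text{for all }Q\in\PC_B.
\]
\end{lemma}

\begin{proof}
By (C1), (C2) and the Hahn--Banach theorem, $\rho(P)=\inf_g\int g\,dP$ on $\PC_B$, where $g$ ranges over the continuous majorants. By compactness, finitely many of them satisfy $\min_{j\le J}\int g_j\,dP<\rho(P)+\gamma/2$ for all $P\in\PC_B$.

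Let $m\in\Theta(\PC_B)$ have first component $r$, and let $C_m$ be the convex hull of $\{Q\in\PC_B:\Theta(Q)=m\}$. By (C3), $\rho=r$ on $C_m$. Thus the convex set $\{(\int g_j\,dQ)_{j\le J}:Q\in C_m\}$ misses the orthant $(r+\gamma/2,\infty)^J$. Separating them gives a convex combination $g$ of the $g_j$ with $\int g\,dQ\le r+\gamma/2$ on $C_m$. Rounding the weights to a fine finite net of the simplex costs at most $\gamma/2$ and leaves finitely many majorants $f_1,\dots,f_N$.

The analytic sets $\Theta(\{Q\in\PC_B:\int f_j\,dQ>\rho(Q)+\gamma\})$, $j\le N$, therefore have empty intersection. By Novikov's theorem, countably many analytic sets with empty intersection have Borel supersets with empty intersection (Kechris, 1995, Theorem 28.5). Let $i(m)$ be the first index whose superset does not contain $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Necessity.} Consider two finite mixtures $\sum_i\lambda_iP^i=\sum_j\mu_jQ^j$ in $\PC_B$, where all $Q^j$ have the same report $m$, with first component $r$. In a first scenario, the bank learns each day an independent index $j$ drawn from $\mu$, the loss has law $Q^j$, and the bank reports $m$. This is truthful. In a second scenario, it learns $i$ drawn from $\lambda$, the loss has law $P^i$, and it again reports $m$. The observed data have the same law, so the second bank passes with probability at least $1-\varepsilon$.

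Its saving satisfies $D\le2B$ and has mean $d=\sum_i\lambda_i\rho(P^i)-r$. If $d>0$, then $\Prob(D>d/2)\ge d/(4B)$ for every $n$, which contradicts (T2) for small $\varepsilon$. Hence $\sum_i\lambda_i\rho(P^i)\le r$. With a single $Q^j$, this is (C2). With a single $P^i$, together with (C2), it is (C3).

Next take $\varepsilon<1/4$ and the corresponding $n$. Let $P,Q\in\PC_B$ have total variation distance at most $1/(2n)$. A bank with independent losses of law $P$ that reports $\Theta(Q)$ passes with probability at least $1/2-\varepsilon>\varepsilon$. By (T2), $\rho(P)-\rho(Q)\le\varepsilon$. So $\rho$ is uniformly continuous on $\PC_B$ in total variation. Represent a weakly convergent sequence by $Y_j\to Y$ almost surely. For $\zeta>0$, let $Y_j'=Y_j$ if $|Y_j-Y|\le\zeta$ and $Y_j'=Y$ otherwise. Then $|\rho(Y_j')-\rho(Y)|\le\zeta$ and $\Prob(Y_j'\ne Y_j)\to0$. This proves (C1).

Suppose that (C2) holds and (C4) fails for $P,Q$. Let the bank learn each day by a fair coin which of the two applies, and let it report $\Theta(\frac12P+\frac12Q)$. As above, it passes with probability at least $1-\varepsilon$. Its saving is symmetric about zero, so $\Prob(D\ge0)\ge1/2$, while $\Delta=|\rho(P)-\rho(Q)|/2$. This contradicts (T3) for small $\varepsilon$.

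\emph{Sufficiency.} Apply Lemma~\ref{le:maj}, with $\gamma$ to be chosen. Let $T_j$ be the compact set of values $\rho(Q)$ over all $Q\in\PC_B$ with $\int f_j\,dQ\le\rho(Q)+\gamma$. For a report $m$ with first component $r$, put $V(m,x)=r-f_{i(m)}(x)$. The bank passes if $R_t\in T_{i(M_t)}$ for all $t$, a condition on the reports alone, and
\[
\overline V=\frac1n\sum_{t=1}^nV(M_t,X_t)\ge-2\gamma.
\]
Put $G_t=\int f_{i(M_t)}\,dP_t-\rho(P_t)\ge0$ and $\xi_t=f_{i(M_t)}(X_t)-\int f_{i(M_t)}\,dP_t$. Then $\overline V=-D-\overline G-\overline\xi$. The $\xi_t$ are martingale differences, so in every scenario
\[
\Prob(|\overline\xi|>\gamma)\le\frac{\max_j\|f_j\|_\infty^2}{n\gamma^2}\le\varepsilon
\]
for large $n$. Work on the event $|\overline\xi|\le\gamma$. A truthful bank has $R_t\in T_{i(M_t)}$, $D=0$ and $G_t\le\gamma$, so it passes. Any bank that passes has
\begin{equation}\label{eq:DG}
D+\overline G\le3\gamma.
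\end{equation}
This gives (T1) and (T2) if $3\gamma\le\varepsilon$.

Under (C4), compactness gives $\kappa>0$ such that the two sides of (C4) differ by at least $\kappa$ whenever $P,Q\in\PC_B$ and $|\rho(P)-\rho(Q)|\ge\varepsilon/2$. Take $\gamma\le\kappa$. If the bank passes, then for each $t$ there is $Q$ with $\rho(Q)=R_t$ and $\int f_{i(M_t)}\,dQ\le R_t+\gamma$. If also $|\rho(P_t)-R_t|\ge\varepsilon/2$, the majorant inequality at $\frac12P_t+\frac12Q$ gives $\kappa\le(G_t+\gamma)/2$, so $G_t\ge\kappa$. Hence $\Delta\le\varepsilon/2+2B\overline G/\kappa$. If $D\ge-\gamma$, then $\overline G\le4\gamma$ by \eqref{eq:DG}. Thus (T3) holds with $\delta=\gamma$ once $16B\gamma\le\varepsilon\kappa$.
\end{proof}

\subsubsection{Examples}

\begin{example}[Value-at-Risk]
Consider the model $X_t=\mu_t+\sigma_tZ_t$ used by Nolde and Ziegel (2017), with independent innovations, and let $\alpha>1/2$. Suppose $Z_t$ is uniform on $[-s,s]$ with probability $q<1-\alpha$, and uniform on $[-1,1]$ otherwise. The bank privately learns a day ahead which case applies. Its true conditional $\VaR_\alpha$ is $\mu_t+\sigma_tz_t$, where $z_t$ has mean $(2\alpha-1)(1-q+qs)$. This is unbounded in $s$. By ignoring its signal, the bank reports at most $\mu_t+\sigma_t$.

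The cheaper forecast is optimal for the filtration without the signal. It is conditionally calibrated for that filtration, and it dominates every standard model based on that filtration under every consistent scoring function (Holzmann and Eulert, 2014). The bank receives exactly the verdict of a truthful bank that lacks the signal. This remains so if passing requires a significant win over the standard model.
\end{example}

\begin{example}[Expected shortfall]\label{ex:ES}
By Rockafellar and Uryasev (2002), $\ES_\nu(X)$ is the minimum over $w$ of $\E\{w+(X-w)_+/(1-\nu)\}$, attained at $w=\VaR_\nu(X)$. So $(\ES_\nu,\VaR_\nu)$ satisfies (C1)--(C3). However, $\ES_\nu$ is affine on any set of distributions with a common $\VaR_\nu$, so (C4) fails. A bank that knows on which days the tail beyond VaR is heavy loses nothing by reporting the average over all days.
\end{example}

\begin{example}[Higher moment risk measures]\label{ex:HM}
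Let the bank report $r=\HM_{p,c}$ and the minimizer $w$ in \eqref{eq:HM}. For $w<r$, put
\[
V(r,w,x)=\frac{r-w}{p}\Big(1-\frac{c^p(x-w)_+^p}{(r-w)^p}\Big).
\]
Young's inequality gives
\[
\E\{r-V(r,w,X)\}\ge w+c\|(X-w)_+\|_p\ge\HM_{p,c}(X),
\]
with equality throughout exactly when $w$ is a minimizer and $r=\HM_{p,c}(X)$. Thus capital minus the calibration statistic is a consistent scoring function that penalizes every error in $r$. This is the source of the incentive. The corresponding function for ES is $w+(x-w)_+/(1-\nu)$, which does not depend on $r$.
\end{example}

\subsection{Finite samples}

Fix $B$. With $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, define
\[
\omega(h)=\max\{\rho(P)-\rho(Q):P,Q\in\PC_B,\ H^2(P,Q)\le h\}.
\]

\begin{theorem}\label{th:rate}
Let $\Theta$ be manipulation-proof, $n\ge1$ and $0<\eta<1/4$.
\begin{enumerate}
\item There is a backtest that every truthful scenario passes with probability at least $1-\eta$, and for which $\Prob\{\text{\rm pass},\ D>3\omega(\log(1/\eta)/n)\}\le\eta$ in every scenario.
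\item For every backtest with the first of these properties, some scenario with $D=\omega(1/(8n))$ passes with probability at least $1/2-\eta$.
\end{enumerate}
The two savings differ by a factor of at most $24\log(1/\eta)$.
\end{theorem}

The proof, in Appendix~A, adapts the minimax construction of Juditsky and Nemirovski (2009). It is also shown there that the saving is $O(n^{-1/2})$ for ES and for $\HM_{p,c}$ with $p\le2$, but at least of order $1/\log n$ for $\EVaR_c$.

\section{Choice of the risk measure}\label{sec:choice}

\subsection{Reports of one number}

\begin{proposition}\label{pr:one}
A risk measure reported on its own is manipulation-proof if and only if it is entropic with $0\le\theta<\infty$. It is accuracy-inducing if and only if, in addition, $\theta>0$.
\end{proposition}

The proof is in Appendix~B. Recall that elicitable functionals have convex level sets (Gneiting, 2011).

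\begin{corollary}
Let $\rho$ be a risk measure with convex level sets that is not entropic with $\theta\ge0$. Then no report $(\rho,a)$ is manipulation-proof. This applies to $\VaR_\alpha$ and to all expectiles with $\tau\ne1/2$.
\end{corollary}

\begin{proof}
If $(\rho,a)$ were manipulation-proof, (C1) and (C2) would hold. Convexity of the level sets is (C3) for $\rho$ alone. So $\rho$ alone would be manipulation-proof, contradicting Proposition~\ref{pr:one}.
\end{proof}

\subsection{Coherent risk measures and reports of two numbers}

Without some continuity, a single real number can encode a whole distribution. Let $\DC_B$ be the set of distributions on $[-B,B]$ with a density that is bounded and bounded away from zero.

\begin{definition}
A statistic $a$ with values in a Euclidean space is \emph{regular} if $\lambda\mapsto a(\sum_j\lambda_jP^j)$ is continuous on the simplex for all $B$ and all $P^1,\dots,P^J\in\DC_B$.
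\end{definition}

Quantiles are regular, and so is every statistic that is continuous on each $\PC_B$.

\begin{theorem}\label{th:two}
Let $\rho$ be a coherent risk measure. There is a regular real-valued statistic $a$ such that $(\rho,a)$ is manipulation-proof if and only if $\rho$ is one of the following:
\begin{enumerate}
\item $\lambda\E+(1-\lambda)\ES_\nu$, with $\lambda\in[0,1]$ and $\nu\in(0,1)$;
\item $\HM_{p,c}$, with $1<p<\infty$ and $c>1$;
\item $\EVaR_c$, with $c>0$.
\end{enumerate}
There is such a statistic making $(\rho,a)$ accuracy-inducing if and only if $\rho$ is of the second or third kind.
\end{theorem}

One can take $a=\VaR_\nu$ in the first case, and the smallest minimizer in \eqref{eq:HM} or \eqref{eq:EVaR} in the others. The proof is in Appendix~C.

Its starting point is the following consequence of the Borsuk--Ulam theorem, which states that a continuous map from the $k$-sphere to $\R^k$ takes the same value at two antipodal points (Matou\v sek, 2003). We identify distributions in $\DC_B$ with their densities. A \emph{perturbation} is a bounded measurable function on $[-B,B]$ with integral zero.

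\begin{lemma}\label{le:BU}
Let $(\rho,a)$ be manipulation-proof, with $a$ regular and $\R^{k-1}$-valued. Let $Q\in\DC_B$, and let $h_1,\dots,h_{k+1}$ be perturbations with $Q\pm h_j\in\DC_B$. Then some $h=\sum_jt_jh_j$ with $\sum_j|t_j|=1$ satisfies $\rho(Q+h)=\rho(Q-h)=\rho(Q)$.
\end{lemma}

\begin{proof}
The distribution $Q+\sum_jt_jh_j$ is the mixture of the $Q\pm h_j$ with weights $(\pm t_j)_+$. By regularity and (C1), its report is a continuous map from $\{t:\sum_j|t_j|=1\}$ to $\R^k$. The Borsuk--Ulam theorem gives $h$ with $\Theta(Q+h)=\Theta(Q-h)$. Now apply (C3).
\end{proof}

\subsection{Distortion risk measures and longer reports}

For nondecreasing $g$ with $g(0)=0$ and $g(1)=1$, the distortion risk measure is given on $\PC_B$ by $\rho_g(X)=-B+\int_{-B}^Bg(\Prob(X>x))\,dx$. The count in the next theorem agrees with the elicitation complexity of finite ES mixtures; see Fissler and Ziegel (2016) and Frongillo and Kash (2021).

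\begin{theorem}\label{th:dist}
Let $k\ge1$. There is a regular $\R^{k-1}$-valued statistic $a$ such that $(\rho_g,a)$ is manipulation-proof if and only if $\rho_g$ is a convex combination of the mean and at most $k-1$ expected shortfalls. No such report is accuracy-inducing.
\end{theorem}

\begin{proof}
Suppose the report is manipulation-proof. Applying (C1) and (C2) to Bernoulli distributions shows that $g$ is continuous and concave. Suppose there are $k$ points of $(0,1)$ in no neighbourhood of which $g$ is affine. Let $Q$ be uniform on $[-1,1]$, with survival function $S$, and write these points as $S(x_1),\dots,S(x_k)$. For a perturbation $h$, put $U(x)=\int_x^1h$.

Assume $Q\pm h\in\DC_1$ and $\rho_g(Q\pm h)=\rho_g(Q)$. The continuous function $2g(S)-g(S+U)-g(S-U)$ is nonnegative and has integral zero. So for every $x$, $g$ is affine between $S(x)-U(x)$ and $S(x)+U(x)$. It follows that
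\[
U(x_1)=\dots=U(x_k)=0,\qquad \int_{-1}^1g'(S(x))\,U(x)\,dx=0.
\]
These $k+1$ linear functionals of $h$ are independent, because $g'$ is integrable and not almost everywhere zero. Choose $k+1$ small perturbations on which their matrix is nonsingular. Lemma~\ref{le:BU} then gives a contradiction. Hence $g$ is concave and piecewise affine with at most $k-1$ kinks, which is the stated form.

Conversely, report the VaRs at the levels involved and argue as in Example~\ref{ex:ES}. Finally, $g$ is linear with positive slope near zero, so (C4) fails for Bernoulli distributions.
\end{proof}

\section{Discussion}\label{sec:disc}

In our model, the existence of an incentive for accuracy is determined by the risk measure and the report. A comparative backtest ranks the forecasts submitted to it, but it cannot tell that a better forecast was withheld. Under VaR and under expectiles other than the mean, withholding can save capital. Under ES it never does, which is an argument for ES that does not rest on subadditivity. Yet an ES bank has no strict reason to reveal what it knows about losses beyond VaR.

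A regulator who wants coherence, a regular report of two numbers and a strict incentive has exactly two families to choose from. Theorem~\ref{th:rate} favours $\HM_{p,c}$ with $1<p\le2$ over entropic Value-at-Risk. The change from current practice can be small, since $\HM_{p,1/(1-\nu)}$ decreases to $\ES_\nu$ as $p\downarrow1$. The strictness in (C4) also vanishes in this limit, so the choice of $p$ involves a trade-off.

We have assumed that the cost of capital is linear. For a continuous, strictly increasing cost $\phi(R_t)$, the proof of Theorem~\ref{th:main} applies to $\phi\circ\rho$. The pair (ES, VaR) is then accuracy-inducing if $\phi$ is strictly concave, and not manipulation-proof if $\phi$ is strictly convex. We have also considered only pass/fail decisions. Fees based on a scoring function, which truthful banks pay as well, are a different instrument. The positive results use a known bound on losses and one-step forecasts. Versions under moment bounds or for overlapping horizons remain open, as does the analogue of Theorem~\ref{th:two} for convex risk measures.

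\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}\small
\item Acciaio, B. and Svindland, G. (2013). Are law-invariant risk functions concave on distributions? \emph{Dependence Modeling} 1, 54--64.
\item Acerbi, C. and Sz\'ekely, B. (2017). General properties of backtestable statistics. SSRN preprint.
\item Ahmadi-Javid, A. (2012). Entropic Value-at-Risk: A new coherent risk measure. \emph{J. Optim. Theory Appl.} 155, 1105--1123.
\item Blier-Wong, C., Lauzier, J.-G. and Van Oosten, Z. (2026). An axiomatic foundation for optimized certainty equivalents. arXiv:2611.22119.
\item Cuoco, D. and Liu, H. (2006). An analysis of VaR-based capital requirements. \emph{J. Financial Intermediation} 15, 362--394.
\item Embrechts, P., Mao, T., Wang, Q. and Wang, R. (2021). Bayes risk, elicitability, and the Expected Shortfall. \emph{Math. Finance} 31, 1190--1217.
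\item Feldman, B., Giesecke, K. and Weber, S. (2026). A complete characterization of risk functionals for conformal risk control. arXiv:2612.14483.
\item Fissler, T. and Ziegel, J. F. (2016). Higher order elicitability and Osband's principle. \emph{Ann. Statist.} 44, 1680--1707.
\item Fissler, T., Ziegel, J. F. and Gneiting, T. (2016). Expected Shortfall is jointly elicitable with Value at Risk: Implications for backtesting. \emph{Risk}; arXiv:1507.00244.
\item F\"ollmer, H. and Schied, A. (2016). \emph{Stochastic Finance}, 4th ed. De Gruyter.
\item Frongillo, R. and Kash, I. A. (2021). Elicitation complexity of statistical properties. \emph{Biometrika} 108, 857--879.
\item Gneiting, T. (2011). Making and evaluating point forecasts. \emph{J. Amer. Statist. Assoc.} 106, 746--762.
\item Guo, Y. and Shmaya, E. (2021). Costly miscalibration. \emph{Theoretical Economics} 16, 477--506.
\item Holzmann, H. and Eulert, M. (2014). The role of the information set for forecasting, with applications to risk management. \emph{Ann. Appl. Stat.} 8, 595--621.
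\item Jain, A. and Perchet, V. (2024). Calibrated forecasting and persuasion. arXiv:2406.15680.
\item Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. \emph{Ann. Statist.} 37, 2278--2300.
\item Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. \emph{Amer. Econ. Rev.} 101, 2590--2615.
\item Kechris, A. S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
\item Krokhmal, P. (2007). Higher moment coherent risk measures. \emph{Quant. Finance} 7, 373--387.
\item Lucas, A. (2001). Evaluating the Basle guidelines for backtesting banks' internal risk management models. \emph{J. Money, Credit and Banking} 33, 826--846.
\item Matou\v sek, J. (2003). \emph{Using the Borsuk--Ulam Theorem}. Springer.
\item Nolde, N. and Ziegel, J. F. (2017). Elicitability and backtesting: Perspectives for banking regulation. \emph{Ann. Appl. Stat.} 11, 1833--1874; arXiv:1608.05498.
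\item Oestmann, D. and Dickhaus, T. (2026). On e-backtesting: Generalizations and sample size determination. arXiv:2609.05089.
\item Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. \emph{J. Banking and Finance} 26, 1443--1471.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.
\item Wang, Q., Wang, R. and Ziegel, J. (2022). E-backtesting. arXiv:2209.00991.
\end{list}

\appendix
\section{Finite sample bounds}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Replacing $P$ by $\lambda P+(1-\lambda)Q$, and using concavity of $\rho$ and convexity of $H^2$, gives $\omega(\lambda h)\ge\lambda\omega(h)$ for $\lambda\in[0,1]$. This proves the last assertion. Put $h_0=\log(1/\eta)/n$, $\omega_0=\omega(h_0)>0$ and $L=\omega_0/h_0$. The same inequality gives
\[
\rho(P)-\rho(Q)\le\omega_0+LH^2(P,Q),\qquad P,Q\in\PC_B.
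\]

Let $m\in\Theta(\PC_B)$ have first component $r$, and let $C_m$ be as in Lemma~\ref{le:maj}. Then $\rho=r$ on the closure $\overline C_m$. For continuous $f$ and $(P,Q)\in\PC_B\times\overline C_m$, define
\[
\Phi(f;P,Q)=\rho(P)-r+\frac L2\Big(\log\int e^{-f}dP+\log\int e^f\,dQ\Big).
\]
This function is continuous, convex in $f$ and concave in $(P,Q)$. Approximating $\frac12\log(dP/dQ)$, first by bounded and then by continuous functions, gives
\[
\inf_f\Phi(f;P,Q)\le\rho(P)-\rho(Q)+L\log\big(1-H^2(P,Q)\big)\le\omega_0.
\]
By the minimax theorem of Sion (1958), some $f$ has $\max_{P,Q}\Phi<2\omega_0$. After adding a constant to $f$, we have
\[
\max_{Q\in\overline C_m}\int e^f\,dQ<1,\qquad
b(f):=\max_{P\in\PC_B}\Big\{\rho(P)+\frac L2\log\int e^{-f}dP\Big\}-2\omega_0<r.
\]
These are open conditions, so $f$ can be taken from a fixed countable dense set. Apply Novikov's theorem to the sets $\Theta(\{Q\in\PC_B:\int e^f\,dQ>1\text{ or }b(f)>\rho(Q)\})$. It gives a Borel choice $m\mapsto f_m$ with $\int e^{f_m}dQ\le1$ and $b(f_m)\le\rho(Q)$ whenever $\Theta(Q)=m$.

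Let the bank pass if $R_t\ge b(f_{M_t})$ for all $t$ and $\sum_tf_{M_t}(X_t)\le\log(1/\eta)$. In a truthful scenario, $\E\exp\sum_tf_{M_t}(X_t)\le1$, so the bank fails with probability at most $\eta$. In any scenario, the product of the ratios $e^{-f_{M_t}(X_t)}/\int e^{-f_{M_t}}dP_t$ has mean one. It is therefore at most $1/\eta$ with probability at least $1-\eta$. On this event, passing implies
\[
\frac{2n}L(D-2\omega_0)\le-\sum_t\log\int e^{-f_{M_t}}dP_t\le2\log(1/\eta),
\]
that is, $D\le3\omega_0$.

For the second part, take $P,Q$ attaining $\omega(1/(8n))$. The total variation distance between their $n$-fold products is at most $(2nH^2(P,Q))^{1/2}\le1/2$. Let the losses be independent with law $P$, and let the bank report $\Theta(Q)$.
\end{proof}

We verify the orders stated after the theorem. Formula \eqref{eq:HM} also covers ES, with $p=1$. Its minimizers over $\PC_B$ lie in a bounded set. Take a minimizer $w$ for $Q$. By the triangle inequality in $L^2$, the square roots of $\int(x-w)_+^p\,dP$ and $\int(x-w)_+^p\,dQ$ differ by $O(H(P,Q))$. For $p\le2$, the map $y\mapsto y^{2/p}$ is Lipschitz on bounded sets, so $\omega(h)=O(\sqrt h)$. For a Bernoulli$(h)$ loss, the objective in \eqref{eq:EVaR} is at least $\max\{sc,\,1-s\log(1/h)\}$. Comparison with the zero loss gives $\omega(h)\ge Bc/(c+\log(1/h))$ for $\EVaR_c$ and $h<1$.

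\section{Characterization of the entropic risk measures}

\begin{proof}[Proof of Proposition~\ref{pr:one}]
An entropic risk measure with $\theta\ge0$ is a continuous, strictly increasing, concave function of one expectation. That function is strictly concave exactly when $\theta>0$. Thus (C1)--(C3) hold, and (C4) holds exactly when $\theta>0$.

Conversely, assume (C1)--(C3) for $\Theta=\rho$, and put $K=\{Q\in\PC:\rho(Q)=0\}$. Lemma~\ref{le:maj} gives continuous majorants $f_n$ on $\PC_n$ with $\int f_n\,dQ\le1/n$ on $K\cap\PC_n$. Replace $f_n(x)$ by $\min_{x\le y\le n}f_n(y)$, which is nondecreasing. It is still a majorant: for finitely supported distributions this follows by moving atoms upwards, and in general by (C1).

For $x\ge0$, (C1) shows that $(1-q)\delta_0+q\delta_{x+1}$ has risk at most one for small $q>0$. Hence $K$ contains a distribution with mass in $[x,\infty)$. Together with $f_n(y)\ge y$, this makes the $f_n$ locally uniformly bounded. By Helly's theorem, a subsequence converges pointwise to a nondecreasing $\ell:\R\to\R$. It is a majorant on $\PC$, and $\int\ell\,dQ=0$ on $K$. In particular, $\ell(0)=0$, $\ell(x)\ge x$, and $\ell$ is negative on some half-line.

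Let $X$ have a smooth, compactly supported density $g$, and put $\Lambda(v)=\E\ell(X-v)$. Then $\Lambda$ is smooth and nonincreasing. Also $v+\Lambda(v)\ge\rho(X)$, with equality at $v=\rho(X)$. At that point $\Lambda=0$ and $\Lambda'=-1$, so it is the only zero of $\Lambda$. Therefore $\int\ell g=0$ implies $\rho(X)=0$ and $\langle\ell'-1,g\rangle=0$, where $\ell'$ is the distributional derivative.

Since $\ell$ takes both signs, every test function $\varphi$ with $\int\ell\varphi=0$ is a difference of two nonnegative test functions with the same property. So $\ell'-1$ vanishes on the kernel of $\ell$, and $\ell'-1=\theta\ell$ for some $\theta\in\R$. It follows that $\ell(x)=(e^{\theta x}-1)/\theta$, or $\ell(x)=x$ if $\theta=0$. The inequality $\ell(x)\ge x$ forces $\theta\ge0$. Finally, $\E\ell(X-\rho(X))=0$ for every bounded $X$, which identifies $\rho$.
\end{proof}

\section{Characterization of coherent risk measures with one auxiliary statistic}

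\subsection{Sufficiency in Theorem~\ref{th:two}}

Each listed risk measure is coherent and satisfies $\rho(1_A)\to0$ as $\Prob(A)\to0$. For $X,Y$ in $[-B,B]$ and $\zeta>0$, coherence gives
\[
|\rho(X)-\rho(Y)|\le\zeta+2B\rho\big(1_{\{|X-Y|>\zeta\}}\big).
\]
This proves (C1).

Each has the form $\rho(P)=\min_z\Psi(z,P)$, with the minimum attained at $z=a(P)$. Apart from the point $s=0$ in \eqref{eq:EVaR}, $\Psi(z,P)=\phi_z(\int k_z\,dP)$ for a strictly increasing concave function $\phi_z$. At that point, $\Psi$ is the maximum of the support. In all cases $\Psi(z,\cdot)$ is concave and has convex level sets. This gives (C2). If all $Q^j$ have report $(r,z)$, then $\Psi(z,\cdot)=r$ on their mixtures. So $\rho\le r$ there, and (C3) follows from (C2).

In the second and third families, $\phi_z$ is strictly concave. Suppose $\rho(\frac12P+\frac12Q)=\frac12\rho(P)+\frac12\rho(Q)$, and let $z$ be a minimizer for the mixture. Equality must hold throughout
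\[
\Psi(z,\tfrac12P+\tfrac12Q)\ge\tfrac12\Psi(z,P)+\tfrac12\Psi(z,Q)\ge\tfrac12\rho(P)+\tfrac12\rho(Q).
\]
This forces $\rho(P)=\Psi(z,P)=\Psi(z,Q)=\rho(Q)$, also when $s=0$. So (C4) holds. In the first family, (C4) fails as in Example~\ref{ex:ES}.

The objectives in \eqref{eq:HM} and \eqref{eq:EVaR} are continuous, convex and coercive in the minimizing variable, and Borel in $P$. So their smallest minimizers are Borel. For $P\in\DC_B$, both objectives take values below $B$, for $w$ slightly below $B$ and for small $s>0$ respectively. The minimizers thus lie in the open regions $w<B$ and $s>0$, where the objectives are strictly convex. They are therefore unique and vary continuously with the mixture weights. Hence $a$ is regular.

\subsection{Supporting functions}

From now on, $\rho$ is coherent, $a$ is regular and real-valued, and $(\rho,a)$ satisfies (C1)--(C3). By (C1), $\rho$ is continuous under bounded almost sure convergence. We use two standard facts about such law-invariant coherent risk measures (F\"ollmer and Schied, 2016, Sections 4.3 and 4.5). First, $\rho$ is monotone in the increasing convex order. Second,
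\[
\rho(X)=\max_{Z\in\mathcal Z}\E(ZX)
\]
for a set $\mathcal Z$ of nonnegative random variables with mean one. This set is uniformly integrable, since $\E(Z1_A)\le\rho(1_A)$. The first fact also gives $\rho(X)\ge\E X$.

\begin{lemma}\label{le:supp}
Let $P\in\DC_B$. There is a nondecreasing convex $\ell:(-B,B)\to\R$ that is a majorant on the distributions concentrated on $(-B,B)$ and satisfies $\int\ell\,dP=\rho(P)$. If $X$ has a law in $\DC_B$ and $\E\ell(X)=\rho(X)$, then
\begin{equation}\label{eq:foc}
\ell'(X)\in\mathcal Z,\qquad\E\ell'(X)=1,\qquad\E\{X\ell'(X)\}=\rho(X).
\end{equation}
\end{lemma}

\begin{proof}
Take continuous majorants $g_j$ on $\PC_B$ with $\int g_j\,dP\to\rho(P)$. Define
\[
\ell_j(x)=\min\Big\{\int g_j\,dQ:Q\in\PC_B\text{ has mean at least }x\Big\}.
\]
This function is continuous, nondecreasing, convex and at most $g_j$. Replacing each atom of a finitely supported distribution by the minimizing $Q$ moves that distribution up in the increasing convex order. So $\ell_j$ is a majorant on finitely supported distributions, and by (C1) on $\PC_B$.

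Since $\ell_j(x)\ge x$ and the density of $P$ is bounded below, the $\ell_j$ are bounded in $L^1[-B,B]$. By convexity, a subsequence converges locally uniformly on $(-B,B)$ to some $\ell$. Fatou's lemma gives $\int\ell\,dP\le\rho(P)$. The majorant inequality passes to the limit for distributions with compact support in $(-B,B)$. It extends to all distributions on $(-B,B)$ by truncation, because $\ell$ is monotone and bounded below.

Now let $\E\ell(X)=\rho(X)$, and choose $Z\in\mathcal Z$ with $\E(ZX)=\rho(X)$. For an event $A$ and $y\in(-B,B)$, let $Y=y$ on $A$ and $Y=X$ elsewhere. Then
\[
\E\{Z(y-X)1_A\}\le\rho(Y)-\rho(X)\le\E\{(\ell(y)-\ell(X))1_A\}.
\]
Almost surely, then, $Z(y-X)\le\ell(y)-\ell(X)$ for all rational $y\in(-B,B)$. So $Z$ is a subgradient of $\ell$ at $X$. As $X$ has a density, $Z=\ell'(X)$ almost surely.
\end{proof}

For $P$ and $\ell$ as in Lemma~\ref{le:supp}, put $r=\rho(P)$ and
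\begin{equation}\label{eq:u}
u(x)=\big(\ell(x)-r,\ \ell'(x)-1,\ x\ell'(x)-r\big).
\end{equation}
By the lemma, $u$ is integrable and $\int u\,dP=0$. Let $T$ be the linear map $h\mapsto\int uh\in\R^3$ on perturbations.

\begin{lemma}\label{le:rank}
\begin{enumerate}
\item There is a unit vector $\beta\in\R^3$ with $\beta\cdot u=0$ almost everywhere on $(-B,B)$.
\item If $T$ has rank two, then $\rho(Q)=r$ for every $Q\in\PC_B$ with a bounded density and $\int u\,dQ=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F=\{Q\in\DC_B:\rho(Q)=\int\ell\,dQ=r\}$. Then $P\in F$, and $\int u\,dQ=0$ on $F$ by \eqref{eq:foc}. Apply Lemma~\ref{le:BU}, with $k=2$, at a point $Q\in F$. For the resulting $h$, the integrals $\int\ell\,d(Q\pm h)$ are at least $r$ and have average $r$. Hence
\begin{equation}\label{eq:flat}
Q\pm h\in F\quad\text{and}\quad Th=0.
\end{equation}
If $T$ had rank three, we could take $Q=P$ and small $h_1,h_2,h_3$ with independent images, contradicting \eqref{eq:flat}. So some unit vector $\beta$ is orthogonal to the range of $T$. Then $\beta\cdot u$ is almost everywhere constant, and the constant is zero because $\int u\,dP=0$.

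For the second part, first let $Q\in\DC_B$. Put $h_1=(Q-P)/N$, with $N$ so large that $P-h_1\in\DC_B$. Then $Th_1=0$. Choose small $h_2,h_3$ with independent images. Suppose $P+jh_1\in F$ for some $0\le j<N$. In \eqref{eq:flat} at this point, $Th=0$ forces $h=\pm h_1$, so $P+(j+1)h_1\in F$. By induction, $Q\in F$. For general $Q$, apply this to $(1-\lambda)Q+\lambda P$ and let $\lambda\downarrow0$.
\end{proof}

\subsection{Necessity in Theorem~\ref{th:two}}

\emph{Step 1: a supporting function on the whole line.} Let $U_j$ be uniform on $[-j,j]$, and let $P_n\in\DC_n$ be the normalization of $\sum_{j\le n}\epsilon_jU_j$. Take $\epsilon_1=1$. By (C1), we can choose $0<\epsilon_j\le2^{1-j}$ successively so that $r_n=\rho(P_n)<2$ for all $n$. The $P_n$ have mean zero, so $r_n\ge0$. They converge in total variation to a distribution $P_\infty$ with a positive density on $\R$.

Let $\ell_n$, $u^{(n)}$, $T_n$ and $\beta^{(n)}$ be the objects of the last two lemmas for $P_n$. The function $\ell_n(x)-x$ is nonnegative and has $P_n$-integral $r_n<2$. For $n\ge j$, the density of $P_n$ on $[-j,j]$ is at least $\epsilon_j/(4j)$. So the convex functions $\ell_n$ are bounded in $L^1$ on each bounded interval.

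Along a subsequence, $\ell_n\to\ell$ locally uniformly, $\ell_n'\to\ell'$ almost everywhere and locally boundedly, $r_n\to r$, and $\beta^{(n)}\to\beta\ne0$. The limit $\ell:\R\to\R$ is a nondecreasing convex majorant on $\PC$. In particular, $\ell(x)\ge x$. With $u$ as in \eqref{eq:u}, we have $u^{(n)}\to u$ in $L^1$ on bounded intervals, and
\begin{equation}\label{eq:ode}
\beta_1(\ell-r)+\beta_2(\ell'-1)+\beta_3(x\ell'-r)=0\quad\text{almost everywhere on }\R.
\end{equation}
By cash additivity and positive homogeneity,
\begin{equation}\label{eq:sigma}
\E X\le\rho(X)\le\sigma(X):=\inf_{t\in\R,\,s>0}\Big\{t+s\,\E\ell\Big(\frac{X-t}s\Big)\Big\}.
\end{equation}

\emph{Step 2: solving the equation.} Suppose $\beta_3=0$. Then $\beta_2\ne0$, since $\ell$ is not constant. If also $\beta_1=0$, then $\ell(x)=x+b$, and letting $s\to0$ in \eqref{eq:sigma} shows that $\rho$ is the mean. Otherwise, monotonicity and convexity give
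\begin{equation}\label{eq:exp}
\ell(x)=b+Ce^{\theta x},\qquad C,\theta>0.
\end{equation}

Suppose $\beta_3\ne0$, and put $p=-\beta_1/\beta_3$ and $v=-\beta_2/\beta_3$. Then \eqref{eq:ode} reads
\[
(x-v)\ell'(x)=p\ell(x)-(p-1)r-v.
\]
Letting $x\to v$ gives $p\ell(v)=(p-1)r+v$. Since $\ell$ is locally Lipschitz, $\ell-\ell(v)$ is a multiple of $|x-v|^p$ on each side of $v$. As $\ell$ is convex and unbounded above, $p\ge1$. If $p>1$, monotonicity and convexity force the left multiple to vanish, and $\ell(x)\ge x$ forces $\ell(v)>v$. We obtain one of
\begin{align}
\ell(x)&=b+C(x-v)_+^p,&&p>1,\ C>0,\ b>v,\label{eq:pow}\\
\ell(x)&=v+C(x-v)_+-\lambda(v-x)_+,&&0\le\lambda\le C.\label{eq:lin}
\end{align}
In cases \eqref{eq:exp} and \eqref{eq:pow} we have $\beta_1+\beta_3\ne0$.

\emph{Step 3: the piecewise linear case.} Assume \eqref{eq:lin}. Let $X_n$ and $X_\infty$ have laws $P_n$ and $P_\infty$. By \eqref{eq:foc}, $Z_n=\ell_n'(X_n)\in\mathcal Z$. These variables are uniformly integrable and converge in law to $Z=\ell'(X_\infty)$. So their quantile functions $q_{Z_n}$ converge to $q_Z$ in $L^1$, and $\E Z=1$. With $\nu=\Prob(X_\infty<v)\in(0,1)$, this gives $\lambda\le1$ and $C=\lambda+(1-\lambda)/(1-\nu)$.

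For bounded $Y$, taking a copy of $Y$ comonotone with $X_n$ shows that $\rho(Y)\ge\int_0^1q_{Z_n}q_Y$. In the limit,
\[
\rho(Y)\ge\int_0^1q_Zq_Y=\lambda\E Y+(1-\lambda)\ES_\nu(Y).
\]
Choosing $s=1$ and $t=\VaR_\nu(Y)-v$ in \eqref{eq:sigma} gives the reverse inequality. So $\rho$ belongs to the first family.

\emph{Step 4: computing $\sigma$ in the other cases.} Under \eqref{eq:pow}, substitute $w=t+sv$ and minimize over $s$:
\[
\sigma(X)=\inf_{w,s}\big\{w+s(b-v)+Cs^{1-p}\E(X-w)_+^p\big\}=\inf_w\big\{w+c\|(X-w)_+\|_p\big\}
\]
for a constant $c>0$. Letting $w\to-\infty$ in this formula and using \eqref{eq:sigma} shows that $c\ge1$, and that $\rho$ is the mean if $c=1$.

Under \eqref{eq:exp}, minimize over $t$ and rescale $s$:
\[
\sigma(X)=\inf_{s>0}s\big(\log\E e^{X/s}+c\big),\qquad c=1+\theta b+\log(\theta C).
\]
Letting $s\to\infty$ shows that $c\ge0$, and that $\rho$ is the mean if $c=0$.

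We may thus assume that $\sigma$ belongs to the second or third family. By Section~C.1, for a law in $\DC_B$ the minimizers in \eqref{eq:HM} and \eqref{eq:EVaR} satisfy $w<B$ and $s>0$. The infimum in \eqref{eq:sigma} is then attained.

\emph{Step 5: $\rho=\sigma$.} Let $X$ have a law in $\DC_B$, let $(t,s)$ attain the infimum in \eqref{eq:sigma}, and let $Q$ be the law of $(X-t)/s$. Its density is bounded and bounded away from zero on a compact interval $J$. Since $\ell$ is continuously differentiable, the first-order conditions are
\begin{equation}\label{eq:two}
\int(\ell'-1)\,dQ=0,\qquad\int(\ell-x\ell')\,dQ=0.
\end{equation}
The integrands are $u_2$ and $u_1-u_3$. As $\beta\cdot u=0$ and $\beta_1+\beta_3\ne0$, it follows that $\int u\,dQ=0$. In particular, $\sigma(X)=t+sr$.

The interval $J$ contains a subinterval on which $\ell''>0$; in case \eqref{eq:pow} this follows from $\int\ell'\,dQ=1$. There, $\ell'$ and $\ell-x\ell'$ have derivatives $\ell''$ and $-x\ell''$. So $1$, $u_2$ and $u_1-u_3$ are linearly independent on $J$. Choose perturbations $h_1,h_2$ supported in $J$ whose integrals against $u_2$ and $u_1-u_3$ form a nonsingular matrix.

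Since $u^{(n)}\to u$ in $L^1(J)$, the corresponding matrix for $u^{(n)}$ is nonsingular for large $n$. So $T_n$ has rank two. Moreover, there are $c_{n,1},c_{n,2}\to0$ such that $Q_n=Q+c_{n,1}h_1+c_{n,2}h_2$ satisfies \eqref{eq:two} with $\ell_n$ in place of $\ell$. For large $n$, $Q_n$ is a distribution in $\PC_n$ with a bounded density, and $\beta_1^{(n)}+\beta_3^{(n)}\ne0$. Hence $\int u^{(n)}dQ_n=0$, and Lemma~\ref{le:rank} gives $\rho(Q_n)=r_n$. By (C1), $\rho(Q)=r$, so
\[
\rho(X)=t+sr=\sigma(X).
\]
Both $\rho$ and $\sigma$ are continuous on $\PC_B$, and $\DC_B$ is dense in $\PC_B$. Therefore $\rho=\sigma$ on $\PC$.

The assertion about accuracy follows from Theorem~\ref{th:main} and Section~C.1. \qed

\end{document}
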